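# The limiting basis of a quasi-orthogonal method: time splitting sorts rough orbitals into Schrödinger eigenfunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-orthogonal evolution model of Wang and Zhou and its two-stage discretization converge, from suitable data, to some orthonormal basis of the lowest Schrödinger eigenspace. We determine this basis for rough initial data, whose image under the inverse operator has small norm $\epsilon$ and whose overlaps with the target eigenfunctions are nondegenerate at scale $\epsilon$. The model and the scheme give different answers. For simple eigenvalues, the model produces a mixture of eigenfunctions, determined by the LQ factorization of the overlap matrix. For the scheme, suppose that the initial Gram matrix has separated eigenvalues in $[1,\lambda_1/\tau]$, where $\tau$ is the time step and $\lambda_1$ is the lowest eigenvalue. Then the limit is determined, up to $\mathcal O(\epsilon^\beta)$ for some $\beta>0$, by the eigenvectors of the Gram matrix. In particular, orthogonal orbitals of different lengths become individual eigenfunctions, the shortest becoming the ground state. We also determine the iteration at which each eigenfunction appears. The results apply to Gaussian nodal data on quasi-uniform meshes in dimension at most three, when the relevant eigenvalues are simple.

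**Key words.** Schrödinger eigenvalue problem, quasi-orthogonal method, inverse operator, Oja flow, random initial data

## 1. Introduction

Many methods for computing $N$ eigenpairs first approximate an invariant subspace and then extract the eigenfunctions from a projected eigenvalue problem. The second step is expected to be necessary whenever the iteration commutes with orthogonal transformations of the orbitals, since such an iteration has no preferred basis.

Evolution equations provide several iterations of this kind. Dai et al. and Chu et al. studied discretizations that preserve orthogonality [4, 5]. Wang and Zhou developed schemes that attain orthogonality only in the limit [10, 11]. The method in [11] uses the inverse Schrödinger operator. Each step consists of a stage that preserves the Gram matrix and a stage that moves it toward the identity. For initial energy near the minimum and small time steps, the iterates converge to $V_*Q_*$, where $V_*$ contains the first $N$ eigenfunctions and $Q_*$ is an unspecified orthogonal matrix. The computations in [11] start from random data outside this theory and finish with a diagonalization.

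The continuous model behind this method is Oja's subspace flow [9]. Its limiting subspace was characterized by Yan, Helmke, and Moore [13]. Flows that separate the eigenvectors usually break the orthogonal symmetry, by distinct weights [2, 12] or by a triangular coupling [8]. The flow of Chen, Amari, and Lin [3], which the first stage discretizes, retains the symmetry. However, it keeps the Gram matrix fixed, and its stable equilibria assign the dominant eigenvector to the longest column. For gradient descent with small initialization, eigenvectors are known to be learned one at a time [6, 7]. That picture guides our proof, but those results describe $UU^*$ and not the individual columns of $U$.

In this paper, we ask what $Q_*$ is. For rough data, the answer for the scheme is governed by its splitting error. Consider a highly oscillatory orbital of squared norm $1+o$. To leading order, the first stage multiplies its component along an eigenfunction with eigenvalue $\lambda$ by $1+\tau(1+o)/\lambda$. The second stage divides this component by $1+\tau o/\lambda$. The net factor is
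$$1+\frac{\tau}{\lambda+\tau o}.\tag{1.1}$$
Thus each orbital sees the operator with its own shift $\tau o$, which is absent from the continuous model. The shifts disappear as the iterates become orthonormal, but we prove that they have sorted the orbitals by then.

Our results are the following. Each concerns rough data with nondegenerate overlaps.

- For the continuous model with simple eigenvalues, $Q_*$ is asymptotically the orthogonal factor of the initial overlap matrix (Theorem 3.1).
- For the scheme, assume that the initial Gram matrix has separated eigenvalues in $[1,\lambda_1/\tau]$. Then $Q_*^\top$ is asymptotically its eigenvector matrix. The eigenfunctions appear one at a time, at iterations that we determine up to a bounded error. Multiple Schrödinger eigenvalues are allowed, and the step restriction involves neither the initial energy nor the mesh (Theorem 4.2).
- Both results apply to Gaussian nodal data scaled to distinct lengths, for quasi-uniform meshes, $d\le3$, and simple eigenvalues. The number of iterations needed for orthogonality then grows logarithmically with the number of unknowns, with an explicit constant (Theorem 5.1).

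Section 2 recalls the method. Sections 3 and 4 treat the model and the scheme, and Section 5 treats random finite element data. Section 6 gives concluding remarks. Appendix A contains the proofs of the auxiliary lemmas.

## 2. Preliminaries

### 2.1. Notation

Let $\Omega\subset\mathbb R^d$ be bounded, and let $a(u,v)=\int_\Omega(\nabla u\cdot\nabla v+\mathcal Vuv)$ be bounded and coercive on $H_0^1(\Omega)$, with norm $\|\cdot\|_a$. The space $\mathcal H$ is either $L^2(\Omega)$ or a finite element subspace of $H_0^1(\Omega)$. In both cases it carries the $L^2$ inner product. The inverse operator $\mathcal G$ is defined by $a(\mathcal Gu,v)=(u,v)$ for $v\in\mathcal H\cap H_0^1(\Omega)$. It has orthonormal eigenfunctions $v_j$ with
$$\mathcal Gv_j=\lambda_j^{-1}v_j,\qquad 0<\lambda_1\le\dots\le\lambda_N<\lambda_{N+1}\le\cdots.$$
We take $N\ge2$ and write $V_*=(v_1,\dots,v_N)$. The orthogonal projection onto the closed span of $v_j,v_{j+1},\dots$ is denoted by $\Pi_j$.

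An $N$-tuple $U$ of functions in $\mathcal H\cap H_0^1(\Omega)$ is regarded as a map $\mathbb R^N\to\mathcal H$, and $\langle U,V\rangle=U^*V$. The standard basis of $\mathbb R^N$ is $e_1,\dots,e_N$. Tuples and matrices carry the Hilbert–Schmidt norm, and operators on $\mathcal H$ carry the operator norm. The quasi-Stiefel set is $\mathcal M^N_\ge=\{U:\langle U,U\rangle\ge I\}$.

### 2.2. Problem setting

The model of [11] is
$$\frac{dU}{dt}=\mathcal GU-U\langle\mathcal GU,U\rangle,\qquad U(0)=U_0.\tag{2.1}$$
For a constant time step $\tau$, put $\Gamma=\tau\mathcal G$, $g_j=\tau/\lambda_j$, and $O_n=\langle U_n,U_n\rangle-I$. The two-stage scheme is
$$\begin{aligned}\hat U_{n+1}&=U_n+\Gamma U_n\langle U_n,\tilde U\rangle-U_n\langle\Gamma U_n,\tilde U\rangle,\qquad \tilde U=\tfrac12(U_n+\hat U_{n+1}),\\ U_{n+1}&=\hat U_{n+1}-\Gamma U_{n+1}O_{n+1}.\end{aligned}\tag{2.2}$$
Both (2.1) and (2.2) commute with right multiplication by orthogonal matrices.

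We use two facts from [11, Theorems 3.6 and 4.2], whose proofs also apply in a finite element space. Let $U_0\in\mathcal M_\ge^N$. Then (2.1) has a unique global solution. If $0<\tau<\lambda_1$, then (2.2) is uniquely solvable, $O_n\ge0$, and $\lambda_{\max}(O_n)$ is nonincreasing.

## 3. The limiting basis of the continuous model

We first identify the limit of (2.1), for comparison with the scheme.

**Theorem 3.1.** *Suppose that $\lambda_1<\dots<\lambda_{N+1}$ and $U_0\in\mathcal M_\ge^N$. Write $\langle V_*,U_0\rangle=BQ$, with $B$ lower triangular and $Q$ orthogonal. Assume that, for some $\omega>0$,*
$$\|U_0\|\le\omega^{-1},\qquad\|\mathcal GU_0\|\le\epsilon,\qquad B_{ll}\ge\omega\epsilon\quad(1\le l\le N).$$
*If $\epsilon$ is small, then $U(t)\to V_*Q_*$ in $\|\cdot\|_a$, and*
$$\|Q_*-Q\|\le C\epsilon^{\beta_0},\qquad\beta_0=\min_{l<N}\big(1-\lambda_l/\lambda_{l+1}\big).$$
*The constant $C$ and the threshold for $\epsilon$ depend only on $N$, $\omega$, and positive upper and lower bounds for $\lambda_1,\dots,\lambda_{N+1}$ and their gaps.*

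*Proof.* Replacing $U_0$ by $U_0Q^\top$, we may assume $Q=I$. The columns $u_l$ of $U_0$ then satisfy $(v_j,u_l)=0$ for $j<l$. Put $\gamma_j=1/\lambda_j$ and
$$Z(t)=I+\langle U_0,(e^{2t\mathcal G}-I)U_0\rangle.$$
As in [13] and [11, Theorem 3.1], we have $U=e^{t\mathcal G}U_0M$, where $M'=-\frac12MM^\top Z'M$ and $M(0)=I$. Both $MM^\top$ and $Z^{-1}$ solve $Y'=-YZ'Y$ with $Y(0)=I$. Hence $M'=-\frac12Z^{-1}Z'M$.

Let $D=\operatorname{diag}(D_l)$ with $D_l=Z_{ll}^{1/2}$. The bound on $B_{ll}$ gives $D_l\ge c(1+\epsilon e^{t\gamma_l})$. For $i\le l$, only the modes $j\ge l$ contribute to $Z_{il}$. The functions $(e^{2t\gamma}-1-2t\gamma)/\gamma^2$ and $(e^{2t\gamma}-1)/\gamma$ are nonnegative and increasing in $\gamma>0$. Therefore
$$|Z_{il}-\delta_{il}|\le C(t\epsilon+\epsilon^2e^{2t\gamma_l}),\qquad|Z_{il}'|\le C(\epsilon+\epsilon^2e^{2t\gamma_l}).$$
Thus $D'D^{-1}$ is bounded, and the off-diagonal entries of $D^{-1}ZD^{-1}$ and $D^{-1}Z'D^{-1}$ are at most $C\Psi(t)$, where
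$$\Psi(t)=\sum_{i<l}\frac{\epsilon e^{t\gamma_l}}{1+\epsilon e^{t\gamma_i}}.$$
Splitting each term at $t=\lambda_i\log(1/\epsilon)$ gives $\sup\Psi+\int_0^\infty\Psi\,dt\le C\epsilon^{\beta_0}$.

The matrix $H=DM$ satisfies $H(0)=I$ and
$$H'=\Big(D'D^{-1}-\tfrac12(D^{-1}ZD^{-1})^{-1}D^{-1}Z'D^{-1}\Big)H=\mathcal O(\Psi)H.$$
Hence $H(t)\to Q_*=I+\mathcal O(\epsilon^{\beta_0})$. Finally, $e^{t\mathcal G}u_l/D_l\to v_l$ in $\|\cdot\|_a$, because $v_l$ is the lowest mode of $u_l$. Thus $U=e^{t\mathcal G}U_0D^{-1}H\to V_*Q_*$. ∎

## 4. The limiting basis of the time discretization

We now show that the scheme selects its basis by a different rule. We state the result, collect one-step estimates, and follow the iterates through $N$ successive transitions.

### 4.1. Sorting by the Gram matrix

Let $U_0\in\mathcal M_\ge^N$, and choose an orthogonal matrix $R$ with
$$R^\top O_0R=\operatorname{diag}(o_1,\dots,o_N),\qquad0\le o_1\le\dots\le o_N.$$
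Put $u_l^0=U_0Re_l$. By the Gram–Schmidt process within each eigenspace, choose $v_1,\dots,v_N$ so that
$$(v_l,u_l^0)\ge0,\qquad(v_j,u_l^0)=0\quad\text{if }j>l\text{ and }\lambda_j=\lambda_l.\tag{4.1}$$
For a simple eigenvalue, this only fixes a sign.

**Assumption 4.1.** There are $\sigma,\omega\in(0,1)$ and $\epsilon>0$ such that:

1. $\tau(1+o_N)\le\lambda_1$.
2. $o_{l+1}-o_l\ge\sigma$ for $l<N$, and $g_{N+1}\ge\sigma$. Any two unequal numbers among $g_1,\dots,g_{N+1}$ differ by at least $\sigma$.
3. $\|\Gamma U_0\|\le\epsilon$, and $(v_l,u_l^0)\ge\omega\epsilon$ for $l\le N$.

Every time step admitted by the energy estimate [11, Theorem 4.3] satisfies the first condition. The third condition describes rough data, and it forces the initial energy to be large when $\epsilon$ is small. Define
$$T_k=\frac{\log(1/\epsilon)}{\log\big(1+\tau/(\lambda_k+\tau o_k)\big)}\quad(1\le k\le N),\qquad T_0=-\infty,\quad T_{N+1}=\infty.$$

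**Theorem 4.2.** *There are $\beta,\nu\in(0,1)$, depending only on $N$ and $\sigma$, and $C,\epsilon_0>0$, depending also on $\omega$, with the following property. If Assumption 4.1 holds with $\epsilon\le\epsilon_0$, then the iterates (2.2) converge exponentially in $\|\cdot\|_a$ to $V_*Q_*$, where $Q_*$ is orthogonal and*
$$\|Q_*-R^\top\|\le C\epsilon^\beta.\tag{4.2}$$
*For $1\le k\le N+1$ and $T_{k-1}\le n\le T_k$,*
$$\sum_{p<k}\|U_nRe_p-v_p\|+\big\|R^\top O_nR-\operatorname{diag}(0,\dots,0,o_k,\dots,o_N)\big\|\le C\big(\epsilon^\beta+\nu^{\,n-T_{k-1}}+\nu^{\,T_k-n}\big).\tag{4.3}$$
*Moreover, $\|O_n\|\le C\nu^{\,n-T_N}$ for $n\ge T_N$.*

If the initial orbitals are mutually orthogonal and ordered by length, then $R=I$. The $l$th orbital therefore converges to $v_l$, up to $C\epsilon^\beta$. By (4.3), the orthogonality error is a staircase: it loses the eigenvalue $o_k$ near iteration $T_k$, when $v_k$ appears.

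In the proof we take $R=I$ and put $L=\log(1/\epsilon)$. The letter $b$ denotes a positive number that depends only on $N$ and $\sigma$ and may decrease from line to line. Thus factors of $L$ can be absorbed into $\epsilon^b$. The constants in Section 4.2 depend only on $N$ and $\sigma$.

### 4.2. One-step estimates

We write one step as $U\mapsto\hat U\mapsto U^+$, with $0\le O\le o_NI$. Put
$$P=UU^*,\qquad J=P-I,\qquad S=\tfrac12(\Gamma P-P\Gamma).$$
The operator $S$ is skew-symmetric, and (2.2) gives
$$\tilde U=(I-S)^{-1}U,\qquad\hat U=KU,\qquad K=(I-S)^{-1}(I+S),\tag{4.4}$$
$$U^++\Gamma U^+O^+=\hat U=U\big(I-\langle\Gamma U,\tilde U\rangle\big)+\Gamma U\langle U,\tilde U\rangle.\tag{4.5}$$
Here $K$ is orthogonal. For a matrix $M\ge0$, let $\mathcal R_M$ be the inverse of $Y\mapsto Y+\Gamma YM$. Diagonalizing $M$ shows that $\mathcal R_M$ has norm at most one and commutes with functions of $\Gamma$.

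The multipliers (1.1) are
$$m(g,o)=1+\frac g{1+go},\qquad m_{jl}=m(g_j,o_l)\quad(1\le j,l\le N+1),$$
where $o_{N+1}=o_N+\sigma$ is an auxiliary number. The function $m$ increases in $g$ and decreases in $o$. It also satisfies a Monge inequality, which prevents one orbital from disturbing the order of the others.

**Lemma 4.3.** *For $i\le j$ and $p\le l$,*
$$m_{il}m_{jp}\le m_{ip}m_{jl}.\tag{4.6}$$
*If $g_i>g_j$ and $p<l$, the ratio of the two sides is at most $e^{-b}$. For $2\le k\le l\le N$, $k\le j\le N+1$, and $0\le\mu\le o_N$,*
$$1-g_{k-1}+g_j\le\frac{m_{jk}}{m_{kk}},\qquad\frac1{m(g_{k-1},\mu)}\le\frac{m_{kl}}{m_{kk}}.\tag{4.7}$$

The next lemma controls the implicit second stage.

**Lemma 4.4.** *Let $M\ge0$ and $\bar Y\in\mathcal M_\ge^N$ have norms bounded in terms of $N$ and $\sigma$, and put $Y=\mathcal R_M\hat U$. Then*
$$\|O^+-M\|+\|U^+-Y\|\le C\|\langle Y,Y\rangle-I-M\|,\tag{4.8}$$
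$$\|U^+-\bar Y\|\le C\big\|\bar Y+\Gamma\bar Y(\langle\bar Y,\bar Y\rangle-I)-\hat U\big\|.\tag{4.9}$$

We use it to justify (1.1) for one rough orbital, even when the others are not rough. Put $\rho_j=\|\Gamma\Pi_jU\|$.

**Lemma 4.5.** *We have $\rho_j^+\le C\rho_j$. Let $Oq=\mu q$ with $|q|=1$, and put $u=Uq$ and $s=\|\Gamma u\|$. Suppose that $O^+$ has exactly one eigenvalue $\mu^+$, counted with multiplicity, within distance $\sigma/4$ of $\mu$. Then it has a corresponding unit eigenvector $q^+$ such that, with $u^+=U^+q^+$,*
$$|\mu^+-\mu|+|q^+-q|+\|u^+-\hat Uq\|+\|\Gamma u^+\|\le Cs,\tag{4.10}$$
$$\|\Gamma\Pi_j(u^+-m(\Gamma,\mu)u)\|\le C\rho_js.\tag{4.11}$$

We next consider a *plateau*, on which $v_1,\dots,v_{k-1}$ have been found and the remaining orbitals are still rough. Let $\mu_1\le\dots\le\mu_N$ be the eigenvalues of $O$, with orthonormal eigenvectors $q_l$. Put $u_l=Uq_l$ and $s_l=\|\Gamma u_l\|$. For fixed $k\in\{1,\dots,N+1\}$, define
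$$w_p=U^*v_p,\qquad f_p=Jv_p,\qquad f=\sum_{p<k}\|f_p\|,\qquad\zeta=f+\rho_k.$$
For $k\le j\le N+1$ and $k\le l\le N$, define
$$\xi_j=\sum_{p<k}\|\Gamma\Pi_jUw_p\|,\qquad y_l=\sum_{p<k}|(v_p,u_l)|,\qquad z_{jl}=\|\Gamma\Pi_ju_l\|.$$
When $k=1$, the quantities $f$, $\xi_j$, and $y_l$ vanish.

**Lemma 4.6.** *There is $\zeta_0>0$ with the following properties. Suppose that $f\le\zeta_0$ and $|\mu_l-o_l|\le\sigma/8$ for $l\ge k$. Then $w_1,\dots,w_{k-1},q_k,\dots,q_N$ are orthonormal up to $\mathcal O(f)$, $Ow_p=\mathcal O(f)$ for $p<k$, and*
$$\rho_j\le C\Big(\xi_j+\sum_{l\ge k}z_{jl}\Big),\qquad s_l\le C(y_l+z_{kl})\le C\zeta.\tag{4.12}$$
*If also $\zeta\le\zeta_0$, then Lemma 4.5 applies to $q_k,\dots,q_N$, and for $p<k$,*
$$|w_p^+-w_p|\le C\|f_p\|,\qquad\|f_p^+\|\le\big(1-\tfrac12(g_p-g_k)+C\zeta\big)\|f_p\|,\tag{4.13}$$
$$\|f_p^+\|\le(1-\sigma/4)\|f_p\|+C\rho_k.\tag{4.14}$$
*For $k\ge2$, we then also have*
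$$\xi_j^+\le(1-g_{k-1}+g_j)\xi_j+C\zeta\rho_j,\qquad y_l^+\le\frac{y_l}{m(g_{k-1},\mu_l)}+C\zeta s_l.\tag{4.15}$$
*The first inequality in (4.15) remains true if $\Gamma\Pi_j$ is replaced by $\Gamma^{-1/2}\Pi_j$ in the definitions of $\xi_j$ and $\rho_j$.*

The passage between two plateaus is described by a planar map.

**Lemma 4.7.** *Let $g\ge\sigma$, $x>0$, $r\ge0$, and $\mu=x^2+r^2-1\ge0$, with $g(1+\mu)\le1$. Put $t=gxr/2$. The equations*
$$r^+=r\,\frac{1-t^2-gx^2}{1+t^2},\qquad(1+g\mu^+)x^+=x\,\frac{1-t^2+gr^2}{1+t^2},\qquad1+\mu^+=(x^+)^2+(r^+)^2\tag{4.16}$$
*determine $x^+>0$, $r^+\in[0,r]$, and $\mu^+\in[0,\mu]$. The iterates $(x,r)$ converge to $(1,0)$. For each $x_0>0$, the convergence is uniform over all admissible data with $x\ge x_0$.*

Lemmas 4.3–4.7 are proved in Appendix A.

### 4.3. Asymptotic behavior

#### 4.3.1. From one plateau to the next

We compare the rough orbitals with their linear evolution through
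$$D_{jl}(n)=\epsilon^{-1}m_{jl}^{-n}\big\|\Gamma\Pi_j\big(u_l(n)-m(\Gamma,o_l)^nu_l^0\big)\big\|.$$
Then $z_{jl}\le(1+D_{jl})\epsilon m_{jl}^n$. Whenever Lemma 4.5 applies to $q_l$, (4.11) gives
$$D_{jl}^+\le D_{jl}+C|\mu_l-o_l|(1+D_{jl})+\frac{C\rho_js_l}{\epsilon m_{jl}^n}.\tag{4.17}$$
On the $k$th plateau we use the weights
$$\chi=\epsilon m_{kk}^n=m_{kk}^{\,n-T_k},\qquad\phi_j=(m_{jk}/m_{kk})^n,\qquad\theta_l=(m_{kl}/m_{kk})^n.$$

Fix a small $\delta_0>0$ depending only on $N$ and $\sigma$. We say that $(\mathrm H_k)$ holds at time $n$ if the following conditions hold for $k\le j\le N+1$ and $k\le l\le N$.

- **(H1)** $\|f_p\|+|w_p-e_p|$ is at most $C\epsilon^b$ for $p<k-1$, and at most $\delta_0$ for $p=k-1$.
- **(H2)** $|\mu_l-o_l|+|q_l-e_l|+D_{jl}\le C\epsilon^b$.
- **(H3)** $\xi_j\le\alpha_1\phi_j$ and $y_l\le\alpha_2\theta_l$, for numbers with $\alpha_1+\alpha_2\le C\epsilon^b$ and $\alpha_1\alpha_2\le C\epsilon^b\chi$.

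For $k=N+1$ only (H1) is required. Condition $(\mathrm H_1)$ holds at $n_0=0$, with $\alpha_1=\alpha_2=0$.

**Proposition 4.8.** *Let $k\le N$, and let $\epsilon$ be small. Suppose that $(\mathrm H_k)$ holds at time $n_{k-1}$, where $n_{k-1}=T_{k-1}+\mathcal O(1)$ if $k\ge2$. Then (4.3) holds for this $k$, and $(\mathrm H_{k+1})$ holds at a time $n_k=T_k+\mathcal O(1)$.*

*Proof.* Let $\bar n$ be the last time at which $\chi\le\delta$, where $\delta>0$ is chosen below. Since $m_{kk}\le e^{-b}m_{k-1,k-1}$ for $k\ge2$, we have $\chi(n_{k-1})\le C\epsilon^b$. In Steps 1–3, we consider $n_{k-1}\le n\le\bar n$, and sums over time start at $n_{k-1}$.

*Step 1: estimates on the plateau.* Suppose that, at all times before $n$,
$$\zeta\le\zeta_0,\qquad\sum_t\zeta(t)\le1,\qquad|\mu_l-o_l|\le\sigma/8,\qquad D_{jl}\le1\quad(j,l\ge k).\tag{4.18}$$
The constants in this step do not depend on $\delta$. At these times, $\sum_lz_{jl}\le C\chi\phi_j$ and $z_{kl}\le2\chi\theta_l$. By (4.7), (4.12), and (4.15),
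$$(\xi_j/\phi_j)^+\le\xi_j/\phi_j+C\zeta(\xi_j/\phi_j+\chi),$$
and the same inequality holds for $y_l/\theta_l$. The discrete Grönwall inequality gives
$$\xi_j\le C\Big(\alpha_1+\sum_{t<n}\zeta(t)\chi(t)\Big)\phi_j,\qquad y_l\le C\Big(\alpha_2+\sum_{t<n}\zeta(t)\chi(t)\Big)\theta_l.\tag{4.19}$$
Consequently,
$$\rho_j\le C(\alpha_1+\chi)\phi_j,\qquad s_l\le C(\alpha_2+\chi)\theta_l.\tag{4.20}$$

For $l>k$, we have $\chi\theta_l=\epsilon m_{kl}^n\le\epsilon^b$. Summing (4.10) therefore gives
$$|\mu_l-o_l|+|q_l-e_l|\le\begin{cases}C(\epsilon^b+\chi),&l=k,\\ C\epsilon^b,&l>k.\end{cases}\tag{4.21}$$
By (4.14) and (4.20),
$$f\le\delta_0(1-\sigma/4)^{n-n_{k-1}}+C(\epsilon^b+\chi).\tag{4.22}$$
The first term is absent when $k=1$.

Since $\chi$ increases, the bound $\alpha_1\alpha_2\le C\epsilon^b\chi$ persists. By (4.6), $\chi\phi_j\theta_l\le\epsilon m_{jl}^n$. Hence (4.20) yields
$$\rho_js_l\le C(\epsilon^b+\chi)\,\epsilon m_{jl}^n.$$
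Summing (4.17), we obtain
$$D_{jl}\le C(\epsilon^b+\chi)\qquad(j,l\ge k).\tag{4.23}$$

The bounds (4.19) and (4.21)–(4.23) at time $n$ use only earlier times, and they imply (4.20) at time $n$. They also give $\sum_t\zeta(t)\le4\delta_0/\sigma+C(\epsilon^b+\delta)$. Thus (4.18) holds at time $n$ if $\delta_0$, then $\delta$, and finally $\epsilon$ are small. By induction, all these estimates hold up to $\bar n$. After decreasing $\delta$, (4.23) and Assumption 4.1 also give
$$\tfrac12\omega\chi\le(v_k,u_k)\le C\chi\le\tfrac12.\tag{4.24}$$

*Step 2: the eigenfunctions already found.* For $p<k-1$, (4.13) and (H1) give $\|f_p\|+|w_p-e_p|\le C\epsilon^b$ throughout the plateau. If $k\ge2$, then (4.13) and (4.22) give $|w_{k-1}-e_{k-1}|\le1/2$, after decreasing $\delta_0$ and $\delta$. The near-orthonormality in Lemma 4.6 and (4.21) improve this to
$$|w_{k-1}-e_{k-1}|\le C(f+\epsilon^b+\chi).\tag{4.25}$$
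We have $Ue_p-v_p=U(e_p-w_p)+f_p$ and $Ow_p=\mathcal O(f)$. Together with (4.21) and (4.22), this proves (4.3) on the plateau. The remaining times in (4.3) are within $\mathcal O(1)$ of $T_{k-1}$ or $T_k$, where the estimate holds by enlarging $C$. From now on $\delta$ is fixed.

*Step 3: the last part of the plateau.* Choose $\eta>0$ with $2\eta$ smaller than every exponent $b$ used so far. Let $n_*$ be the first time at which $\chi\ge\epsilon^\eta$. Then $n_*-n_{k-1}\ge bL$, and (4.22) gives $f(n_*)\le C\epsilon^b$. By (4.13), (4.18), and (4.25),
$$\|f_p\|+|w_p-e_p|\le C\epsilon^b\qquad(p<k,\ n_*\le n\le\bar n).\tag{4.26}$$
We claim that, for $j,l>k$ and $n_*\le n\le\bar n$,
$$\rho_j\le C\epsilon^b\chi\Big(\frac{m_{j,k+1}}{m_{k,k+1}}\Big)^n,\qquad s_l\le C\epsilon m_{kl}^n.\tag{4.27}$$
At these times $\alpha_1+\alpha_2\le C\epsilon^\eta\chi$, so the second bound follows from (4.20). If $g_j<g_k$, the first follows from (4.20), the strict form of (4.6), and $n\ge bL$.

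Suppose that $g_j=g_k$. It suffices to bound $W=\xi_{k+1}+\sum_{l\ge k}z_{k+1,l}$ by $C\epsilon^b\chi$. Each term satisfies this bound at time $n_*$, for the following reasons.

- For $\xi_{k+1}$, use (4.19) and $\zeta(t)\le C(1-\sigma/4)^{t-n_{k-1}}+C\epsilon^\eta$ for $t\le n_*$.
- For $z_{k+1,k}$, use (4.23). By (4.1), $\Pi_{k+1}u_k^0$ contains only modes with eigenvalue above $\lambda_k$.
- For $z_{k+1,l}$ with $l>k$, use $z_{k+1,l}\le2\chi\theta_l$.

After time $n_*$, (4.11), (4.12), and (4.15) give
$$W^+\le\big(m_{kk}+C|\mu_k-o_k|+C\zeta\big)W.$$
The last two terms in the factor have bounded sum. Thus $W\le C\epsilon^b\chi$ persists, which proves (4.27).

By (4.27) and (4.6),
$$\rho_js_l\le C\epsilon^b\cdot\epsilon m_{jl}^n\qquad(j,l>k).\tag{4.28}$$
Starting (4.17) from (4.23) at time $n_*$, we conclude that $D_{jl}\le C\epsilon^b$ for $j,l>k$, up to time $\bar n$.

*Step 4: the transition.* At time $\bar n$, the vector $q_k$ is orthogonal to $q_l=e_l+\mathcal O(\epsilon^b)$ for $l>k$. By (4.26), it is also orthogonal to $e_p$ for $p<k$, up to $\mathcal O(\epsilon^b)$. Its sign is fixed by (4.21), so $q_k=e_k+\mathcal O(\epsilon^b)$.

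Put $x=(v_k,u_k)$ and $r=(1+\mu_k-x^2)^{1/2}$. By (4.24), $x\ge\omega\delta/4$ and $r\ge1/2$. By (4.26) and (4.27), the components of $u_k$ along $v_1,\dots,v_{k-1}$, and those of $u_l$ along $v_1,\dots,v_k$ for $l>k$, are $\mathcal O(\epsilon^b)$. Hence $\Pi_{k+1}u_k,\dots,\Pi_{k+1}u_N$ are orthogonal up to $\mathcal O(\epsilon^b)$. Orthonormalize them to obtain $\psi_k,\dots,\psi_N$. Then $\|\Gamma\psi_l\|\le C\epsilon^b$ by (4.27), and $U_{\bar n}=\bar U+\mathcal O(\epsilon^b)$, where
$$\bar U=\big(v_1,\dots,v_{k-1},\ xv_k+r\psi_k,\ \sqrt{1+o_{k+1}}\,\psi_{k+1},\dots,\sqrt{1+o_N}\,\psi_N\big).$$

Let $(x,r)$ evolve by (4.16) with $g=g_k$. The resulting tuples $\bar U_n$ solve (2.2) exactly when $\Gamma$ is replaced by $\Gamma-\Gamma\Pi_{k+1}$. Indeed, for this operator $S=t(v_k\psi_k^*-\psi_kv_k^*)$, so the first stage rotates one plane. The second stage changes only $x$.

Restoring $\Gamma$ changes $S$ and the residual of the second stage by $\mathcal O(\epsilon^b)$. By (4.4) and (4.9),
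$$\|U_{n+1}-\bar U_{n+1}\|\le C\|U_n-\bar U_n\|+C\epsilon^b.$$
Lemma 4.7 brings $(x,r)$ into any prescribed neighborhood of $(1,0)$ in a number of steps independent of $\epsilon$. We thus obtain a time $n_k=\bar n+\mathcal O(1)=T_k+\mathcal O(1)$ at which (H1) holds with $k+1$ in place of $k$.

During these steps, $O_n$ is within $C\epsilon^b$ of $\operatorname{diag}(0,\dots,0,\mu,o_{k+1},\dots,o_N)$, where $\mu\le o_k+\sigma/8$. Hence Lemma 4.5 applies to $q_l$ for $l>k$. The bounds (4.27) and (4.28) persist with larger constants. Then (4.10) and (4.17) give (H2) for $k+1$.

It remains to verify (H3) for $k+1\le N$. The new quantities satisfy $\xi_j\le C\rho_j$ and $y_l\le Cs_l$. By (4.27) and (4.6), the required bounds hold at $n=n_k$ with
$$\alpha_1=C\epsilon^b\Big(\frac{m_{k+1,k+1}}{m_{k,k+1}}\Big)^n,\qquad\alpha_2=C\epsilon m_{k,k+1}^n.$$
Both numbers are at most $C\epsilon^b$, and their product is $C\epsilon^b\cdot\epsilon m_{k+1,k+1}^n$. ∎

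#### 4.3.2. Convergence

*Proof of Theorem 4.2.* Proposition 4.8 gives (4.3) for $k\le N$, and $(\mathrm H_{N+1})$ at time $n_N$. We now use Lemma 4.6 with $k=N+1$. Since $\Pi_{N+1}Uw_p=\Pi_{N+1}f_p$, (4.12) gives $\zeta\le Cf$. For small $\delta_0$, (4.13) and the gap $g_N-g_{N+1}\ge\sigma$ imply
$$\|f_p^+\|\le(1-\sigma/4)\|f_p\|\qquad(p\le N,\ n\ge n_N).$$
Thus $\|O_n\|\le Cf\le C\nu^{\,n-T_N}$. By (4.13), the vectors $w_p^\top$ converge exponentially to the rows of an orthogonal matrix $Q_*$.

For $p<N$, the total change in $w_p$ is $\mathcal O(\epsilon^b)$. The vector $w_N$ stays within $1/2$ of $e_N$, so near-orthonormality gives $w_N=e_N+\mathcal O(f+\epsilon^b)$. This proves (4.2) and the case $k=N+1$ of (4.3).

Finally, $U_n=\sum_{p\le N}v_pw_p^\top+\Pi_{N+1}U_n$. By the last assertion of Lemma 4.6, the quantity $\sum_p\|\Gamma^{-1/2}\Pi_{N+1}U_nw_p\|$ contracts by a factor at most $1-\sigma+C\zeta$ at each step. It is comparable to $\tau^{-1/2}\|\Pi_{N+1}U_n\|_a$. Hence $U_n\to V_*Q_*$ exponentially in $\|\cdot\|_a$. ∎

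## 5. Random finite element data

We apply both theorems to the same random initial data. Let $d\le3$, and assume that the first $N+1$ eigenvalues of the continuous problem are simple. In this section, $\lambda_j$ denotes these continuous eigenvalues.

Let $\mathcal H=V_h$ be conforming Lagrange spaces of fixed degree on shape-regular, quasi-uniform meshes, asymptotically dense in $H_0^1(\Omega)$. Put $N_g=\dim V_h$, and denote the discrete eigenpairs by $(\lambda_{j,h},v_{j,h})$. Let $\varphi_1,\dots,\varphi_N\in V_h$ have independent standard Gaussian nodal values. Fix
$$1<\kappa_1<\dots<\kappa_N<\lambda_1/\tau,\qquad U_0e_l=\sqrt{\kappa_l}\,\varphi_l/\|\varphi_l\|.$$
We write $\mathcal O_P$ for bounds in probability as $h\to0$.

**Theorem 5.1.** *With probability tending to one, both (2.1) and (2.2) converge to orthonormal bases of $\operatorname{span}(v_{1,h},\dots,v_{N,h})$. Moreover:*

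1. *For some $\beta>0$, the limit $U_\infty$ of the scheme satisfies*
$$\min_\pm\|U_\infty e_l\pm v_{l,h}\|_a=\mathcal O_P(N_g^{-\beta/2})\qquad(1\le l\le N).$$
2. *For $0<\vartheta<\kappa_N-1$, the first $n=n_\vartheta$ with $\|O_n\|\le\vartheta$ satisfies*
$$\frac{n_\vartheta}{\log N_g}\longrightarrow\frac1{2\log\big(1+\tau/(\lambda_N+\tau(\kappa_N-1))\big)}\quad\text{in probability}.$$
3. *The matrix $Q_*$ of the continuous model converges in law to the orthogonal factor in the LQ factorization of $\Xi\operatorname{diag}(\sqrt{\kappa_l})$, where $\Xi$ is a standard Gaussian $N\times N$ matrix. Under this limit law, every orbital almost surely has a nonzero ground-state component.*

*Proof.* The covariance operator of $\varphi_l$ has the same eigenvalues as the mass matrix. After a common rescaling, which leaves $U_0$ unchanged, they lie in a fixed interval $[c,C]\subset(0,\infty)$. Hence $\mathbb E\|\varphi_l\|^2\asymp N_g$, and the variances of $\|\varphi_l\|^2$ and $(\varphi_i,\varphi_l)$ are $\mathcal O(N_g)$. It follows that
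$$\langle U_0,U_0\rangle=\operatorname{diag}(\kappa_l)+\mathcal O_P(N_g^{-1/2}),\qquad R=I+\mathcal O_P(N_g^{-1/2}).$$

We have $\lambda_{j,h}\ge\lambda_j$ and $\lambda_{j,h}\to\lambda_j$ [1]. Coercivity and Weyl's law give $\lambda_j\ge cj^{2/d}$. Since $d\le3$,
$$\mathbb E\|\mathcal G\varphi_l\|^2\le C\sum_j\lambda_j^{-2}<\infty.$$
Thus $\|\Gamma U_0\|=\mathcal O_P(N_g^{-1/2})$. The variables $(v_{l,h},\varphi_l)$ are centered Gaussians with variance at least $c$, and
$$(v_{l,h},U_0Re_l)=(v_{l,h},U_0e_l)+\mathcal O_P(N_g^{-1}).$$

Consequently, for each $\eta>0$ and all small $h$, Assumption 4.1 holds with probability at least $1-\eta$, with $\epsilon=C_\eta N_g^{-1/2}$ and $\omega=\omega_\eta$. The number $\sigma$, and hence $\beta$, does not depend on $\eta$. The first assertion follows from (4.2). On the same event, (4.3), the monotonicity of $\lambda_{\max}(O_n)$, and the last estimate in Theorem 4.2 give $n_\vartheta=T_N+\mathcal O(1)$. This proves the second assertion.

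For the third, fix the signs of the $v_{j,h}$ deterministically. The matrix $((v_{j,h},\varphi_l))_{j,l\le N}$ has independent Gaussian columns with a common covariance between $cI$ and $CI$. It therefore equals $B_h\Xi$, where $B_h$ is the lower triangular Cholesky factor of that covariance. This gives the hypotheses of Theorem 3.1 with probability arbitrarily close to one. The factor $B_h$ does not affect the orthogonal LQ factor, and $\|\varphi_l\|/\|\varphi_1\|\to1$ in probability. The convergence in law follows. The first row of the limiting matrix is proportional to $(\sqrt{\kappa_l}\,\Xi_{1l})_l$, whose entries are almost surely nonzero. ∎

**Remark 5.2.** The experiments in [11] report identical iteration counts on four meshes. They use an unspecified random construction and replace the second stage by one Picard update. Theorem 5.1 concerns nodal white noise and the scheme (2.2). In this setting, the admissible time step is mesh independent, but the iteration count is not.

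## 6. Conclusion

For rough data with nondegenerate overlaps, we identified the orthogonal matrix left undetermined in the convergence theory of the quasi-orthogonal method. With simple eigenvalues, the continuous model reads it from the overlaps. Under Assumption 4.1, the scheme reads it from the Gram matrix, and so separates the eigenfunctions without weights, orthogonalization, or a projected eigenvalue problem.

The result is asymptotic. We have not optimized $\beta$, and the value supplied by the proof is small when $N$ is large or the lengths are close. We therefore do not claim that the final diagonalization can be omitted on practical meshes. The sharp exponent, repeated Gram eigenvalues, larger time steps, and the Picard variant remain to be studied.

## Appendix A. Proofs of auxiliary lemmas

*Proof of Lemma 4.3.* We have $\log m(g,o)=\log\big(1+(g^{-1}+o)^{-1}\big)$. The function $t\mapsto\log(1+1/t)$ is strictly convex, uniformly on the relevant compact interval. This gives (4.6) and its strict form. The same convexity, applied with $0$ and $o_k$, gives
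$$1-g_{k-1}+g_j\le1-(g_k-g_j)\le\frac{1+g_j}{1+g_k}\le\frac{m_{jk}}{m_{kk}}.$$
Since $g_ko_N\le1$, both $m(g_{k-1},\mu)$ and $m_{kl}$ are at least $1+g_k/2$. Their product is therefore at least $1+g_k\ge m_{kk}$. ∎

*Proof of Lemma 4.4.* Since $U^+-Y=-\Gamma(U^+O^+-YM)$ and $\Gamma\ge0$,
$$\begin{aligned}0&\ge2\operatorname{tr}\langle U^+-Y,U^+O^+-YM\rangle\\&=\operatorname{tr}\big(\langle U^+-Y,U^+-Y\rangle(O^++M)\big)+\operatorname{tr}\big((\langle U^+,U^+\rangle-\langle Y,Y\rangle)(O^+-M)\big).\end{aligned}$$
The first trace on the right is nonnegative. In the second,
$$\langle U^+,U^+\rangle-\langle Y,Y\rangle=(O^+-M)-(\langle Y,Y\rangle-I-M).$$
Hence $\|O^+-M\|\le\|\langle Y,Y\rangle-I-M\|$. The identity $U^+-Y=-\mathcal R_M(\Gamma U^+(O^+-M))$ completes the proof of (4.8).

For (4.9), take $M=\langle\bar Y,\bar Y\rangle-I$. Then $\|Y-\bar Y\|$ is bounded by the residual in (4.9), and (4.8) applies. ∎

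*Proof of Lemma 4.5.* Applying $\Gamma\Pi_j$ and $\mathcal R_{O^+}$ to (4.5) gives $\rho_j^+\le C\rho_j$. Since $Pu=(1+\mu)u$, we have $2Su=(1+\mu-P)\Gamma u=\mathcal O(s)$. By (4.4),
$$\tilde Uq=u+\mathcal O(s),\qquad\hat Uq=u+\mathcal O(s),\qquad\Gamma\hat Uq=\mathcal O(s).\tag{A.1}$$
For $M\ge0$ and $Y=\mathcal R_MZ$,
$$\langle Z,Z\rangle-\langle Y,Y\rangle=\langle Y,\Gamma Y\rangle M+M\langle Y,\Gamma Y\rangle+M\langle\Gamma Y,\Gamma Y\rangle M.\tag{A.2}$$
On bounded sets, the right side changes by $\mathcal O(\|\Gamma(Z-Z')\|)$ when $Z$ is replaced by $Z'$.

Let $\Theta=I-2qq^\top$ and $M=\Theta O^+\Theta$. Then $\mathcal R_M(\hat U\Theta)=U^+\Theta$ has Gram matrix $I+M$. The tuples $\hat U$ and $\hat U\Theta$ have equal Gram matrices, and $\Gamma(\hat U-\hat U\Theta)=\mathcal O(s)$. By (A.2), $\mathcal R_M\hat U$ has Gram matrix $I+M+\mathcal O(s)$. Now (4.8) gives $O^+=\Theta O^+\Theta+\mathcal O(s)$, that is,
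$$O^+q=\alpha q+\mathcal O(s),\qquad\alpha=q^\top O^+q\ge0.$$
Consequently, $(I+\alpha\Gamma)U^+q=\hat Uq+\mathcal O(s)$ and $\Gamma U^+q=\mathcal O(s)$.

Apply (A.2), with $Z=\hat U$ and $M=O^+$, to $q$. We obtain $O^+q=\mu q+\mathcal O(s)$. The separation of $\mu^+$ gives $|\mu^+-\mu|+|q^+-q|\le Cs$. The other bounds in (4.10) follow from $\Gamma U^+q=\mathcal O(s)$ and $u^+=\hat Uq^+-\mu^+\Gamma u^+$.

By (A.1), $\langle\Gamma U,\tilde U\rangle q^+=\mathcal O(s)$ and $\langle U,\tilde U\rangle q^+=(1+\mu)q+\mathcal O(s)$. Thus (4.5) gives
$$(I+\mu^+\Gamma)u^+=(I+(1+\mu)\Gamma)u+Uc_1+\Gamma Uc_2,\qquad|c_1|+|c_2|\le Cs.$$
Applying $\Gamma\Pi_j(I+\mu^+\Gamma)^{-1}$ and using $|\mu^+-\mu|\le Cs$ proves (4.11). ∎

*Proof of Lemma 4.6.* For $p,p'<k\le l$,
$$w_p^\top w_{p'}=\delta_{pp'}+(f_p,v_{p'}),\qquad Ow_p=U^*f_p,\qquad\mu_l\,w_p^\top q_l=(f_p,u_l).$$
If $k\ge2$, then $\mu_l\ge\sigma/2$ for $l\ge k$. These identities give the near-orthonormality, the bound $y_l\le Cf$, and (4.12). They also show that $\mu_1,\dots,\mu_{k-1}=\mathcal O(f)$.

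Put $F=I-\Pi_k$ and $P_\perp=\Pi_kP\Pi_k$. By the definition of $\zeta$,
$$P=F+P_\perp+\mathcal O(\zeta),\qquad\Gamma P_\perp=\mathcal O(\zeta),\qquad\Gamma UO=\Gamma FJU+\Gamma\Pi_kUO=\mathcal O(\zeta).$$
Hence $\Gamma P$ and $P\Gamma$ both equal $\Gamma F+\mathcal O(\zeta)$, so $S=\mathcal O(\zeta)$. By (4.4) and (4.9) with $\bar Y=U$, each of $\tilde U$, $\hat U$, and $U^+$ equals $U+\mathcal O(\zeta)$. In particular, the separation required in Lemma 4.5 holds for $l\ge k$.

*The defects $f_p$.* Fix $p<k$, and write $g=g_p$ and $\hat f_p=(\hat U\hat U^*-I)v_p=KJK^*v_p$. Since $2Sv_p=(\Gamma-g)f_p$,
$$K^*v_p=v_p-(I+S)^{-1}(\Gamma-g)f_p,\qquad\hat f_p=K\big(f_p-J(I+S)^{-1}(\Gamma-g)f_p\big).\tag{A.3}$$
On the other hand, $\hat U=(I+\Gamma J^+)U^+$ gives
$$\hat f_p=\big(I+\Gamma P^++gP^++g\Gamma J^+P^+\big)f_p^+.\tag{A.4}$$
Here $\Gamma J^+P^+=\Gamma U^+O^+(U^+)^*=\mathcal O(\zeta)$. Put $\mathcal L=I+gP_\perp$, so that $I\le\mathcal L\le2I$. Equating (A.3) and (A.4) yields
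$$f_p^+=(1+g+\Gamma)^{-1}Ff_p+\big(I-\mathcal L^{-1}(g-\Gamma)\big)\Pi_kf_p+\mathcal O(\zeta\|f_p\|).$$
The first two terms are orthogonal, and $\|(1+g+\Gamma)^{-1}\|\le1-g/2$.

Since $P_\perp\Gamma=\mathcal O(\zeta)$, the operator in the second term agrees, up to $\mathcal O(\zeta)$, with each of
$$I-\mathcal L^{-1/2}(g-\Gamma)\mathcal L^{-1/2}\qquad\text{and}\qquad(I-g\mathcal L^{-1})+\Gamma.$$
On the range of $\Pi_k$, the first has norm at most $1-(g-g_k)/2$. This proves the second inequality in (4.13). We also have $\|I-g\mathcal L^{-1}\|\le1-g/2$ and $\|\Gamma\Pi_kf_p\|\le C\rho_k$, which prove (4.14).

By (A.3), $\hat U^*v_p=w_p+\mathcal O(\|f_p\|)$. By (4.5), $\hat U^*v_p=w_p^++g(U^+)^*f_p^+$. The first inequality in (4.13) follows.

*The quantities $\xi_j$.* Let $X=\Gamma\Pi_jU$ or $X=\Gamma^{-1/2}\Pi_jU$. By (4.5),
$$X^++\Gamma X^+O^+=X\big(I-\langle\Gamma U,\tilde U\rangle\big)+\Gamma X\langle U,\tilde U\rangle,$$
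and in particular $\|X^+\|\le C\|X\|$. Up to $\mathcal O(\zeta)$, we have $O^+w_p=0$, $\langle\Gamma U,\tilde U\rangle w_p=g_pw_p$, and $\langle U,\tilde U\rangle w_p=w_p=w_p^+$. Hence
$$X^+w_p^+=(1-g_p+\Gamma)Xw_p+\mathcal O(\zeta\|X\|).$$
On the range of $\Pi_j$, we have $0\le1-g_p+\Gamma\le1-g_{k-1}+g_j$. This proves both versions of the first inequality in (4.15).

*The quantities $y_l$.* Fix $p<k\le l$, omit the index $l$, and put $\hat u=\hat Uq$. Since $\hat u=u+(I-S)^{-1}(1+\mu-P)\Gamma u$,
$$(v_p,\hat u)=(1+g\mu)(v_p,u)+\mathcal O(\zeta s).$$
We compute $(\hat f_p,u^+)$ in two ways. By (4.10) and $\hat f_p=\mathcal O(\zeta)$, it equals
$$(\hat f_p,\hat u)+\mathcal O(\zeta s)=\mu(v_p,\hat u)+\mathcal O(\zeta s).$$
By (A.4) and $\Gamma u^+=\mathcal O(s)$, it equals
$$\mu^+\big(1+g(1+\mu^+)\big)(v_p,u^+)+\mathcal O(\zeta s).$$
Now $\mu\ge\sigma/2$, $|\mu^+-\mu|\le C\zeta$, and $|(v_p,u^+)|\le Cs$. Therefore
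$$(v_p,u^+)=\frac{(v_p,u)}{m(g_p,\mu)}+\mathcal O(\zeta s).$$
Summing absolute values over $p<k$ completes the proof. ∎

*Proof of Lemma 4.7.* Since $g(x^2+r^2)\le1$, we have $t\le1/4$ and $1-gx^2\ge gr^2\ge t^2$. Thus $0\le r^+\le r$. Let $\hat x>0$ be the right side of the second equation in (4.16). Then $\hat x^2+(r^+)^2=1+\mu$. The function
$$\mu^+\longmapsto\hat x^2(1+g\mu^+)^{-2}+(r^+)^2-1-\mu^+$$
is strictly decreasing, nonnegative at $0$, and nonpositive at $\mu$. Hence $\mu^+$ is uniquely determined, and the map is continuous.

Along an orbit, $r$ and $\mu$ are nonincreasing, so $r$, $\mu$, and $x$ converge. If $x\to0$, then $x^+/x\to m(g,\mu_\infty)>1$, a contradiction. Thus $x_\infty>0$. Passing to the limit in (4.16) gives $r_\infty=0$, and then $\mu_\infty=0$.

The admissible triples $(g,x,r)$ with $x\ge x_0$ form a compact set. On this set, the value of $\mu+r$ after $n$ steps is continuous and decreases to zero as $n\to\infty$. Dini's theorem gives uniform convergence. ∎

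## References

[1] I. Babuška and J. Osborn, *Eigenvalue problems*, in Handbook of Numerical Analysis, Vol. II, North-Holland, 1991, pp. 641–787.

[2] R. W. Brockett, *Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems*, Linear Algebra Appl., 146 (1991), pp. 79–91.

[3] T. Chen, S. Amari, and Q. Lin, *A unified algorithm for principal and minor components extraction*, Neural Networks, 11 (1998), pp. 385–390.

[4] T. Chu, X. Dai, S. Wang, and A. Zhou, *An orthogonality-preserving approach for eigenvalue problems*, arXiv:2511.06788, 2025.

[5] X. Dai, Q. Wang, and A. Zhou, *Gradient flow based Kohn–Sham density functional theory model*, Multiscale Model. Simul., 18 (2020), pp. 1621–1663.

[6] D. Gissin, S. Shalev-Shwartz, and A. Daniely, *The implicit bias of depth: How incremental learning drives generalization*, in International Conference on Learning Representations, 2020.

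[7] J. Jin, Z. Li, K. Lyu, S. S. Du, and J. D. Lee, *Understanding incremental learning of gradient descent: A fine-grained analysis of matrix sensing*, arXiv:2301.11500, 2023.

[8] J.-G. Liu and Z. Liu, *Convergence of Oja's online principal component flow*, arXiv:2202.11308, 2022.

[9] E. Oja, *Neural networks, principal components, and subspaces*, Int. J. Neural Syst., 1 (1989), pp. 61–68.

[10] S. Wang and A. Zhou, *An iterative method with asymptotic orthogonality for simultaneous eigenpair computation*, arXiv:2601.02108, 2026.

[11] S. Wang and A. Zhou, *A quasi-orthogonal method based on the inverse operator for computing many Schrödinger eigenpairs*, arXiv:2605.25149, 2026.

[12] L. Xu, *Least mean square error reconstruction principle for self-organizing neural-nets*, Neural Networks, 6 (1993), pp. 627–648.

[13] W.-Y. Yan, U. Helmke, and J. B. Moore, *Global analysis of Oja's flow for neural networks*, IEEE Trans. Neural Networks, 5 (1994), pp. 674–683.
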